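# CYCLIC VERSUS SELECTIVE HALF-SPACE PROJECTIONS FOR MONOTONE STOCHASTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the selection rule of the stochastic selective projection method, an extragradient method that linearizes only the most violated constraint. For every nonincreasing sequence of step sizes, we give a noiseless monotone affine problem in $\mathbb R^5$ on which the iterates stay away from the unique solution, for an open set of initial points. Taking the constraints in cyclic order removes this failure. Suppose that the mapping is monotone and Lipschitz continuous, and that the feasible set is bounded, has a Slater point, and is given by smooth convex constraints. With suitably growing samples, the distance from the cyclic iterates to the solution set tends to zero almost surely whenever the nonincreasing step sizes satisfy $\alpha_k\to0$ and $\sum_k\alpha_k^2=\infty$. No averaging, regularization, or multiplier update is used. Both step size conditions are necessary for this class of problems, and monotonicity cannot be relaxed to pseudomonotonicity.

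**Keywords.** Cyclic projection; Extragradient method; Last iterate; Selective projection; Stochastic variational inequality.

## 1. Introduction

Let $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be differentiable convex functions, and let $X=\{x: c_i(x)\le0,\ i=1,\dots,m\}$. Given a random vector $\xi$ and a mapping $f(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ with mean $F(x)=\mathbb E[f(x,\xi)]$, we seek $x^*\in X$ such that
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1.1}$$
The solution set is denoted by $X^*$. Jiang and Xu [1] applied stochastic approximation to (1.1), and Iusem et al. [3] combined the extragradient method of Korpelevich [2] with growing samples. Both methods project onto $X$, which may be expensive.

Many authors have therefore replaced $X$ by a half-space or by a single constraint. Fukushima [4] did so for strongly monotone mappings. Bello Cruz and Iusem proved convergence of the iterates for paramonotone mappings [5], and of their averages for monotone mappings [6]. Wang and Bertsekas [7] studied random and cyclic constraint projections under strong monotonicity. Iusem et al. [8] treated monotone problems by assuming weak sharpness or adding a Tikhonov term; see also Cui and Shanbhag [9]. Recently, Chakraborty and Nedić [10] combined extragradient steps with random feasibility steps and obtained rates for averaged iterates. Other methods examine all constraints at every iteration, through multipliers [11] or quadratic subproblems [12].

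The method studied here is
$$\begin{aligned}T_k&=\{z: c_{i_k}(x_k)+\langle\nabla c_{i_k}(x_k),z-x_k\rangle\le0\},\\ y_{k+1}&=\Pi_{T_k}\big(x_k-\alpha_kH(x_k,\xi_k)\big),\qquad x_{k+1}=\Pi_{T_k}\big(x_k-\alpha_kH(y_{k+1},\xi_k)\big),\end{aligned}\tag{1.2}$$
where $H(\cdot,\xi_k)$ is the mean of $f$ over a sample of size $N_k$. With one constraint and no noise, this is the two-subgradient extragradient method of Censor et al. [13]. He and Wu [14] and Cao and Guo [15] proved convergence of variants of it for a single smooth constraint. Wang, Lin and Shi [17] proposed (1.2) with a nonincreasing adaptive step size and the *selective rule* of He and Tian [16],
$$i_k\in\arg\max_{1\le i\le m}c_i(x_k).\tag{1.3}$$
They ended by asking how to reduce the cost of (1.3).

We ask whether (1.3) helps convergence at all, compared with the *cyclic rule*
$$i_k\in\{1,\dots,m\},\qquad i_k\equiv k\pmod m.\tag{1.4}$$
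Under either rule, the step sizes face conflicting demands. When several constraints are active, using one at a time adds errors of order $\alpha_k^2$ to the squared distance from a solution. The usual analysis therefore requires $\sum\alpha_k^2<\infty$; see [8, Section 1.1]. An extragradient step, however, damps a rotation only by an amount of order $\alpha_k^2$, so it requires $\sum\alpha_k^2=\infty$. Under persistent sampling noise, a similar conflict prevents convergence [18]. Here the outcome depends on the rule. For positive nonincreasing step sizes, we prove the following.

* Let $F$ be monotone and Lipschitz, let the gradients $\nabla c_i$ be Lipschitz, and let $X$ be bounded with a Slater point. Under the sampling conditions of Assumption 2.1 and $\sum\alpha_k/\sqrt{N_k}<\infty$, the cyclic rule gives $\operatorname{dist}(x_k,X^*)\to0$ almost surely (a.s.) if
$$\alpha_k\to0,\qquad\sum_k\alpha_k^2=\infty\tag{1.5}$$
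(Theorem 3.1). No other nonincreasing sequence works for all such problems (Theorem 3.2).
* With the selective rule, no nonincreasing sequence works for all such problems, even without noise. In one explicit example, for an open set of initial points and all small nonincreasing step sizes satisfying (1.5), the distance to the solution tends to $8/(7\pi)$ (Theorem 4.1). In particular, [17, Theorem 3.1] does not hold as stated.
* For pseudomonotone mappings, the cyclic rule can fail in the same way (Theorem 4.1).

To our knowledge, Theorem 3.1 is the first result of its kind for merely monotone problems with several constraints: it concerns the unaveraged iterates of a method that evaluates one constraint per iteration and uses neither regularization nor multipliers.

We use several known ideas. Comparing the iterates with a reference point that moves during each cycle is a device from the analysis of shuffling by Mishchenko et al. [19]. The estimate for averages in Lemma 3.4 is of the type in Nemirovski [20]. In our example, (1.3) acts like the Reduce-Max rule of bamboo garden trimming [21, 22], and we measure its effect by classical averaging over an angle.

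Section 2 collects assumptions and standard facts. Section 3 treats the cyclic rule, Section 4 contains the examples, and Section 5 concludes.

## 2. Preliminaries

We write $\Pi_T$ for the projection onto a closed convex set $T$, $\operatorname{ri}$ for the relative interior, and $t^+=\max\{t,0\}$.

**Assumption 2.1.** (1) $\|f(x,\xi)-f(y,\xi)\|\le\mathscr L(\xi)\|x-y\|$ for all $x,y\in\mathbb R^n$, where $\mathbb E[\mathscr L(\xi)^2]<\infty$. Also, $\mathbb E[\|f(0,\xi)\|^2]<\infty$.

(2) Each $c_i$ is convex and has an $M$-Lipschitz gradient on $\mathbb R^n$. The set $X$ is bounded, and there are $x^\circ$ and $\delta>0$ with $c_i(x^\circ)\le-\delta$ for all $i$.

**Assumption 2.2.** $F$ is monotone on $\mathbb R^n$.

Under these assumptions, $F$ is Lipschitz with constant $L=\mathbb E[\mathscr L(\xi)]$, and $\mathbb E[\|f(x,\xi)-F(x)\|^2]\le\sigma^2(1+\|x\|)^2$ for some $\sigma$. We use the following facts from [23]. A variational inequality with a continuous mapping on a nonempty compact convex set has a solution. The set $X^*$ is compact and convex. A point $x\in X$ belongs to $X^*$ if and only if $\langle F(z),x-z\rangle\le0$ for all $z\in X$ (Minty's lemma).

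**Lemma 2.1.** *Let $T$ be a nonempty closed convex set.*

(i) *$\Pi_T$ is nonexpansive, and $\langle x-\Pi_Tx,z-\Pi_Tx\rangle\le\|x-\Pi_Tx\|\operatorname{dist}(z,T)$ for all $x,z\in\mathbb R^n$.*

(ii) *Let $F$ be monotone and $L$-Lipschitz, and let $\alpha>0$ with $\alpha L\le1/2$. For $x\in\mathbb R^n$, put $y=\Pi_T(x-\alpha F(x))$, $\hat x=\Pi_T(x-\alpha F(y))$, and $s=\|y-x\|+\|\hat x-y\|$. Then $\|\hat x-y\|\le\alpha Ls$ and*
$$\|\hat x-z\|^2\le\|x-z\|^2-\tfrac14s^2-2\alpha\langle F(z),y-z\rangle,\quad\forall z\in T.$$

Part (i) follows from the characterization of projections. Part (ii) is the basic inequality of [2] followed by monotonicity; it is also derived in [17, (3.8)–(3.11)].

**Lemma 2.2.** *Let Assumption 2.1 hold, and put $c=\max_ic_i$.*

(i) *$\operatorname{dist}(x,X)\le\|x-x^\circ\|c(x)^+/\delta$ and $\operatorname{dist}(x,\{c_i\le0\})\le\|x-x^\circ\|c_i(x)^+/\delta$.*

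(ii) *$\liminf_{\|x\|\to\infty}c(x)/\|x\|>0$.*

(iii) *For $p\in X^*$ there is $\lambda\in\mathbb R^m_+$ with $F(p)+\sum_i\lambda_i\nabla c_i(p)=0$ and $\lambda_ic_i(p)=0$ for all $i$. All such $\lambda$ are bounded uniformly in $p$.*

*Proof.* For (i), move from $x$ toward $x^\circ$ by the fraction $c(x)^+/(c(x)^++\delta)$; the same argument applies to $c_i$. For (ii), choose $R$ with $X\subset\{\|x-x^\circ\|<R\}$. Convexity gives $c(x)\ge\delta(\|x-x^\circ\|/R-1)$ outside this ball. The multipliers in (iii) exist by Slater's condition, and the gradient inequality gives $\delta\sum_i\lambda_i\le\langle F(p),x^\circ-p\rangle$. □

**Lemma 2.3.** [24] *For each matrix $A$ there is $C_A$ such that every nonempty set $\{u:Au\le b\}$ contains a point with $\|u\|\le C_A\|b\|$.*

## 3. Stochastic Cyclic Projection Algorithm

Assumptions 2.1 and 2.2 hold throughout this section.

> **Algorithm 1** Stochastic Cyclic Projection Algorithm
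>
> **Initialization.** Choose $x_1\in\mathbb R^n$, a positive nonincreasing sequence $\{\alpha_k\}$ satisfying (1.5), and sample sizes with $\sum_k\alpha_k/\sqrt{N_k}<\infty$. Set $k=1$.
>
> **Step 1.** Take $i_k$ from (1.4) and form $T_k$.
>
> **Step 2.** Draw i.i.d. copies $\xi_k=\{\xi_{j,k}\}_{j=1}^{N_k}$ of $\xi$, independently of the past. Put $H(\cdot,\xi_k)=N_k^{-1}\sum_jf(\cdot,\xi_{j,k})$.
>
> **Step 3.** Compute $y_{k+1}$ and $x_{k+1}$ by (1.2). Increase $k$ by one and return to Step 1.

**Remark 3.1.** One may take $\alpha_k=k^{-1/2}$ and $N_k=\lceil k\log^3(k+1)\rceil$, which involves no constant of the problem. The sample condition $\sum N_k^{-1/2}<\infty$ of [17] implies ours.

**Remark 3.2.** If $\nabla c_{i_k}(x_k)=0$, then $T_k=\mathbb R^n$. In all cases,
$$X\subset\{c_{i_k}\le0\}\subset T_k,\qquad c_{i_k}(z)\le\tfrac M2\|z-x_k\|^2,\quad\forall z\in T_k.\tag{3.1}$$

The letter $C$ denotes constants that may change from line to line. Define the noiseless step from $x_k$ by
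$$\hat y_k=\Pi_{T_k}(x_k-\alpha_kF(x_k)),\qquad\hat x_k=\Pi_{T_k}(x_k-\alpha_kF(\hat y_k)),$$
and put
$$s_k=\|\hat y_k-x_k\|+\|\hat x_k-\hat y_k\|,\qquad\theta_k=\frac{\|x_{k+1}-\hat x_k\|}{1+\|x_k\|}.$$
Since $\Pi_{T_k}$ is nonexpansive and fixes $x^\circ$,
$$\|\hat y_k\|+\|\hat x_k\|\le C(1+\|x_k\|).\tag{3.2}$$

**Lemma 3.1.** *$\sum_k\theta_k<\infty$ a.s.*

*Proof.* Let $\varepsilon_k=H(\cdot,\xi_k)-F$ and $L_k=N_k^{-1}\sum_j\mathscr L(\xi_{j,k})$. Nonexpansiveness gives
$$\|x_{k+1}-\hat x_k\|\le\alpha_k\|H(y_{k+1},\xi_k)-F(\hat y_k)\|\le\alpha_k^2L_k\|\varepsilon_k(x_k)\|+\alpha_k\|\varepsilon_k(\hat y_k)\|.$$
The points $x_k$ and $\hat y_k$ are independent of $\xi_k$. The variance bound, (3.2), and the Cauchy–Schwarz inequality yield $\mathbb E[\theta_k]\le C\alpha_k/\sqrt{N_k}$, which is summable. □

We now fix an outcome with $\sum\theta_k<\infty$. Constants may depend on it. A *sweep* consists of the steps $k,\dots,k+m-1$, where $k\equiv1\pmod m$; we call $k$ a *sweep start*. Put
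$$S_k=\sum_{l=k}^{k+m-1}\big(s_l+\|x_{l+1}-\hat x_l\|\big),\qquad\Theta_k=\sum_{l=k}^{k+m-1}\theta_l.$$
All points $x_l,\hat y_l,\hat x_l,x_{l+1}$ of the sweep lie on a path of length $S_k$.

**Lemma 3.2.** *The sequence $\{x_k\}$ is bounded. There are $\kappa,C>0$ such that, for all large sweep starts $k$ and all $p\in X^*$,*
$$\|x_{k+m}-p\|^2+\kappa S_k^2\le\|x_k-p\|^2+C(\alpha_k^2+\Theta_k),\qquad\operatorname{dist}(x_k,X)\le CS_k.\tag{3.3}$$

*Proof.* Let $k$ be so large that $\alpha_kL\le1/2$ and $\Theta_k\le1$. By (3.2), $S_k$ and the norms of all points of the sweep are at most $C(1+\|x_k\|)$. By (3.1), $c_j(\hat y_{k+j-1})\le MS_k^2/2$ for each $j$. With $\lambda$ from Lemma 2.2 (iii), every step $l$ of the sweep therefore satisfies
$$-\langle F(p),\hat y_l-p\rangle=\sum_j\lambda_j\langle\nabla c_j(p),\hat y_l-p\rangle\le\sum_j\lambda_j\big(c_j(\hat y_{k+j-1})+\|\nabla c_j(p)\|S_k\big)\le C(S_k^2+S_k).$$
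Summing Lemma 2.1 (ii) over the sweep, we obtain
$$\|x_{k+m}-p\|^2\le\|x_k-p\|^2-\frac{S_k^2}{8m}+C\alpha_k(S_k^2+S_k)+C\Theta_k(1+\|x_k\|^2).$$
With $\kappa=1/(16m)$, Young's inequality gives, for large $k$,
$$\|x_{k+m}-p\|^2+\kappa S_k^2\le\|x_k-p\|^2+C\alpha_k^2+C\Theta_k(1+\|x_k\|^2).\tag{3.4}$$
By convexity,
$$c_j(x_k)\le c_j(\hat y_{k+j-1})+\|\nabla c_j(x_k)\|S_k\le C(1+\|x_k\|)S_k.\tag{3.5}$$

By (3.5) and Lemma 2.2 (ii), $S_k$ is bounded below by a positive constant whenever $\|x_k\|$ is large. In that case $\kappa S_k^2$ absorbs $C\alpha_k^2$ in (3.4) for large $k$. Hence $A_k=1+\|x_k-p\|^2$ satisfies $A_{k+m}\le(1+C\Theta_k)\max\{A_k,C\}$, and $\{x_k\}$ is bounded. Now (3.3) follows from (3.4), (3.5), and Lemma 2.2 (i). □

The term $C\alpha_k^2$ in (3.3) is not summable. To remove it, we compare $x_l$ with a point $p+\alpha_lu_l$ that undergoes the same cycle of violations and corrections.

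**Lemma 3.3.** *There is $C_0$ with the following property. For each $p\in\operatorname{ri}X^*$, there are $m$-periodic sequences $u_l=u_l^p\in\mathbb R^n$ and $\mu_l\ge0$ such that $\|u_l\|\le C_0$ and, with $a_l=\nabla c_{i_l}(p)$,*
$$u_{l+1}=u_l-F(p)-\mu_la_l,\qquad\mu_l\langle a_l,u_{l+1}\rangle=0.\tag{3.6}$$
*Moreover, $\langle a_l,u_{l+1}\rangle\le0$ if $c_{i_l}(p)=0$, and $\mu_l=0$ otherwise.*

*Proof.* Let $I=\{j:c_j(p)=0\}$. For $j\in I$, the convex function $c_j$ attains its maximum over $X^*$ at a relative interior point, so it vanishes on $X^*$. Thus $\langle a_j,p'-p\rangle=0$ for every $p'\in X^*$. It follows that $p'$, like $p$, minimizes $c_j-\langle a_j,\cdot\rangle$, and hence $\nabla c_j(p')=a_j$. Therefore $I$ and $\{a_j\}_{j\in I}$ do not depend on $p\in\operatorname{ri}X^*$.

If $I=\emptyset$, then $F(p)=0$, and we take $u_l=0$ and $\mu_l=0$. Otherwise, let
$$\Lambda=\Big\{\mu\in\mathbb R^m_+:\ \mu_j=0\text{ for }j\notin I,\ \ \sum_j\mu_ja_j=-mF(p)\Big\}.$$
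By Lemma 2.2 (iii), this polytope is nonempty and bounded uniformly in $p$. Put
$$v_j(\mu)=\Big\langle a_j,\ jF(p)+\sum_{i\le j}\mu_ia_i\Big\rangle,\qquad j=1,\dots,m.$$
The variational inequality for $v$ on $\Lambda$ has a solution $\mu$. This $\mu$ minimizes the linear function $\langle v(\mu),\cdot\rangle$ over $\Lambda$. By linear programming duality, there is $u_1$ such that
$$\langle a_j,u_1\rangle\le v_j(\mu)\ \text{ for }j\in I,\qquad\text{with equality if }\mu_j>0.$$
Only finitely many coefficient matrices occur in these systems as $p$ varies. By Lemma 2.3, we may choose $u_1$ bounded uniformly in $p$.

Define $u_{j+1}=u_1-jF(p)-\sum_{i\le j}\mu_ia_i$ for $1\le j\le m$. Then $u_{m+1}=u_1$ and $\langle a_j,u_{j+1}\rangle=\langle a_j,u_1\rangle-v_j(\mu)$. The periodic extensions have all the required properties. □

The comparison will be made over long windows. Fix $\epsilon>0$, and let $D$ be the diameter of a closed ball $B$ containing $X$ and all $x_k,\hat y_k,\hat x_k$. The function $G(x)=\max_{z\in X}\langle F(x),x-z\rangle$ is continuous, and it is positive on $X\setminus X^*$. By compactness, there is $g>0$ such that
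$$G(x)\ge g\quad\text{if }x\in B,\ \operatorname{dist}(x,X)\le g,\ \operatorname{dist}(x,X^*)\ge\epsilon.\tag{3.7}$$
By compactness and Minty's lemma,
$$\omega(\tau)=\max\{\operatorname{dist}(x,X^*):x\in X,\ \langle F(z),x-z\rangle\le D^2/\tau\ \ \forall z\in X\}$$
tends to zero as $\tau\to\infty$. Choose $\tau>0$ and $\eta\in(0,\epsilon/2)$ with
$$2LC_0\sqrt{\omega(\tau)^2+2D\eta}<(g/D)^2.\tag{3.8}$$
Let $P\subset\operatorname{ri}X^*$ be a finite set such that every point of $X^*$ is within $\eta$ of $P$.

Starting from $k_1=1$, define
$$\beta_t=\alpha_{k_t},\qquad J_t=m\lceil\tau/(m\beta_t)\rceil,\qquad k_{t+1}=k_t+J_t.$$
The $t$-th *window* consists of the steps $k_t\le l<k_{t+1}$. Put
$$V_t=\min_{p\in P}\|x_{k_t}-p-\beta_tu_1^p\|^2,\qquad\Delta_t=\beta_t-\beta_{t+1}+\sum_{k_t\le l<k_{t+1}}\theta_l.$$
Then $J_t\beta_t\to\tau$ and $\sum\Delta_t<\infty$. Since $\sum_l\alpha_l^2\le\sum_tJ_t\beta_t^2$, condition (1.5) gives $\sum\beta_t=\infty$. Also,
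$$\operatorname{dist}(x_{k_t},X^*)-C_0\beta_t\le\sqrt{V_t}\le\operatorname{dist}(x_{k_t},X^*)+\eta+C_0\beta_t.\tag{3.9}$$
For large $t$, sweep starts $k\le k'$ in $[k_t,k_{t+1}]$, and $p\in X^*$, inequality (3.3) yields
$$\|x_{k'}-p\|^2+\kappa\sum_{k\le j<k'}S_j^2\le\|x_k-p\|^2+C(\beta_t+\Delta_t),\tag{3.10}$$
where $j$ runs over sweep starts. In particular, for some $C_1$,
$$V_{t+1}\le V_t+C_1(\beta_t+\Delta_t).\tag{3.11}$$

**Lemma 3.4.** *There is a positive integer $Q$ such that*
$$V_{t+1}\le V_t-\beta_t/Q+Q\Delta_t\qquad\text{whenever }t\ge Q\text{ and }V_t\ge4\epsilon^2.$$

*Proof.* Suppose that, for each $Q$, the inequality fails at some $t=t(Q)\ge Q$ with $V_t\ge4\epsilon^2$. Write $\beta=\beta_t$ and $J=J_t$. All asymptotic notation refers to $Q\to\infty$ and is uniform over the window. The index $l$ runs over the steps of the window, and $k$ runs over its sweep starts.

By (3.11), $(Q-C_1)\Delta_t\le(C_1+1)\beta$. Thus
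$$\Delta_t=o(\beta),\qquad\alpha_l=\beta+o(\beta),\qquad V_{t+1}-V_t\ge-o(\beta).\tag{3.12}$$
Passing to a subsequence, we may assume that the same $p\in P$ attains every $V_t$.

*Step 1: the distance to $X^*$ is almost constant in the window.* By (3.12),
$$\|x_{k_{t+1}}-p\|^2\ge V_{t+1}-O(\beta)\ge\|x_{k_t}-p\|^2-O(\beta).$$
Hence (3.10) and the Cauchy–Schwarz inequality give
$$\sum_kS_k^2=O(\beta),\qquad\max_kS_k=o(1).\tag{3.13}$$
Apply (3.10) from $k$ to $k_{t+1}$ with the point $\Pi_{X^*}(x_k)$. Together with (3.9) and (3.12), this gives
$$\operatorname{dist}(x_k,X^*)\ge\sqrt{V_t}-\eta-o(1).$$
Applying (3.10) from $k_t$ to $k$ gives $\|x_k-p\|\le\sqrt{V_t}+o(1)$. Consequently, for large $Q$,
$$\operatorname{dist}(x_k,X^*)\ge\epsilon,\qquad\|x_k-p\|^2\le\operatorname{dist}(x_k,X^*)^2+2D\eta+o(1).\tag{3.14}$$

*Step 2: the average $\bar x=(m/J)\sum_kx_k$ is close to $p$.* For $z\in X$, sum Lemma 2.1 (ii) over the window. By (3.12) and (3.13),
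$$2\tau\langle F(z),\bar x-z\rangle=2\sum_l\alpha_l\langle F(z),\hat y_l-z\rangle+o(1)\le D^2+o(1).$$
By (3.3) and (3.13), $\operatorname{dist}(\bar x,X)\to0$. Considering cluster points of $\bar x$, we get $\operatorname{dist}(\bar x,X^*)\le\omega(\tau)+o(1)$.

Let $\bar p=\Pi_{X^*}(\bar x)$. The function $x\mapsto\|x-p\|^2-\|x-\bar p\|^2$ is affine. By (3.14), it is at most $2D\eta+o(1)$ at each $x_k$, and hence at $\bar x$. Therefore
$$\|\bar x-p\|^2\le\omega(\tau)^2+2D\eta+o(1).\tag{3.15}$$

*Step 3: the sweep starts keep moving.* Put $\nu_l=x_l-\alpha_lF(\hat y_l)-\hat x_l$, so that $\|\nu_l\|\le s_l+C\beta$. Let $z\in X$, and let $l$ belong to the sweep starting at $k$. Since $\langle\nu_l,z-\hat x_l\rangle\le0$, we have $\langle\nu_l,z-x_k\rangle\le(S_k+C\beta)S_k$. Moreover,
$$\sum_{l=k}^{k+m-1}\nu_l=x_k-x_{k+m}-m\beta F(x_k)+O(\Theta_k)+o(\beta).$$
Summing over the sweep and maximizing over $z$, we obtain
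$$m\beta G(x_k)\le D\|x_{k+m}-x_k\|+C(S_k^2+\Theta_k)+o(\beta).$$
By (3.3), (3.7), (3.13), and (3.14), $G(x_k)\ge g$ for large $Q$. Summing over the $J/m$ sweeps gives
$$\sum_k\|x_{k+m}-x_k\|\ge g\tau/D-o(1).\tag{3.16}$$

*Step 4: comparison with the periodic orbit.* With $u_l,\mu_l,a_l$ from Lemma 3.3, put
$$z_l=p+\alpha_lu_{l+1},\qquad d_l=x_l-p-\alpha_lu_l,\qquad\hat d_l=\hat x_l-z_l.$$
Then $\sum_l\|d_{l+1}-\hat d_l\|\le C\Delta_t=o(\beta)$. Since $V_t=\|d_{k_t}\|^2$ and $V_{t+1}\le\|d_{k_{t+1}}\|^2$,
$$V_{t+1}-V_t\le-\sum_l\|\hat d_l-d_l\|^2+2\sum_l\langle\hat d_l-d_l,\hat d_l\rangle+o(\beta).\tag{3.17}$$
By periodicity, $d_{k+m}-d_k=x_{k+m}-x_k+(\alpha_k-\alpha_{k+m})u_1$. Thus (3.16) gives $\sum_l\|\hat d_l-d_l\|\ge g\tau/D-o(1)$. This sum has $J$ terms, so
$$\sum_l\|\hat d_l-d_l\|^2\ge\tau\beta(g/D)^2-o(\beta).\tag{3.18}$$

By (3.6),
$$\hat d_l-d_l=-\nu_l+\alpha_l\mu_la_l-\alpha_l\big(F(\hat y_l)-F(p)\big).$$
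We estimate the inner product of each term with $\hat d_l$.

If $c_{i_l}(p)=0$, then $c_{i_l}(z_l)\le\alpha_l\langle a_l,u_{l+1}\rangle+C\beta^2\le C\beta^2$. Otherwise $c_{i_l}(z_l)<0$ for large $Q$. In both cases, Lemma 2.2 (i) and (3.1) give $\operatorname{dist}(z_l,T_l)\le C\beta^2$. By Lemma 2.1 (i),
$$-\langle\nu_l,\hat d_l\rangle\le C\beta^2\|\nu_l\|=o(\beta^2).$$

For the second term, Lemma 3.3, convexity, and (3.1) give
$$\alpha_l\mu_l\langle a_l,\hat d_l\rangle=\alpha_l\mu_l\langle a_l,\hat x_l-p\rangle\le\alpha_l\mu_lc_{i_l}(\hat x_l)\le C\beta s_l^2.$$

For the third term, put $b_l=F(p+\beta u_{l+1})-F(p)$. This sequence is $m$-periodic, $\|b_l\|\le LC_0\beta$, and $F(z_l)-F(p)=b_l+o(\beta)$. We have $\|\hat x_l-\hat y_l\|\le\alpha_lLs_l=o(\beta)$. Monotonicity at the pair $\hat y_l,z_l$ now gives, for $l$ in the sweep starting at $k$,
$$\begin{aligned}-\alpha_l\langle F(\hat y_l)-F(p),\hat d_l\rangle&\le-\alpha_l\langle F(z_l)-F(p),\hat y_l-z_l\rangle+o(\beta^2)\\&=-\beta\langle b_l,x_k-p\rangle+o(\beta^2).\end{aligned}$$

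The sum of $b_l$ over a sweep is the same for every sweep. Adding the three estimates and using (3.13), we get
$$\sum_l\langle\hat d_l-d_l,\hat d_l\rangle\le-\frac{\beta J}{m}\Big\langle\sum_{j=1}^mb_j,\bar x-p\Big\rangle+o(\beta)\le LC_0\tau\beta\|\bar x-p\|+o(\beta).$$
Together with (3.15), (3.17), and (3.18), this yields
$$V_{t+1}-V_t\le\tau\beta\Big(2LC_0\sqrt{\omega(\tau)^2+2D\eta}-(g/D)^2+o(1)\Big).$$
By (3.8), this contradicts (3.12). □

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the sequence generated by Algorithm 1 satisfies $\operatorname{dist}(x_k,X^*)\to0$ a.s. In particular, if the solution is unique, then $\{x_k\}$ converges to it a.s.*

*Proof.* Fix an outcome with $\sum\theta_k<\infty$, and let $\epsilon>0$. Since $\sum\beta_t=\infty$ and $\sum\Delta_t<\infty$, Lemma 3.4 shows that $V_t<4\epsilon^2$ infinitely often. For a large $t$ with $V_t\ge4\epsilon^2$, let $t'<t$ be the last index with $V_{t'}<4\epsilon^2$. By (3.11) and Lemma 3.4,
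$$V_t\le4\epsilon^2+C_1(\beta_{t'}+\Delta_{t'})+Q\sum_{j>t'}\Delta_j.$$
As $t'\to\infty$ with $t$, we have $\limsup V_t\le4\epsilon^2$.

By (3.9) and (3.10), $\limsup\operatorname{dist}(x_k,X^*)\le2\epsilon$ along the sweep starts. This extends to all $k$, because nonexpansiveness gives $\|x_{l+1}-p\|\le\|x_l-p\|+C(\alpha_l+\theta_l)$ for $p\in X^*$. Since $\epsilon$ is arbitrary, the proof is complete. □

**Theorem 3.2.** *Let $\{\alpha_k\}$ be positive and nonincreasing, and suppose that (1.5) fails. Then there are a noiseless problem satisfying Assumptions 2.1 and 2.2 and an initial point for which (1.2) with the cyclic rule has $\operatorname{dist}(x_k,X^*)\not\to0$.*

*Proof.* Suppose that $\inf\alpha_k>0$. In $\mathbb R^2$, let $c_1$ and $c_2$ be the coordinate functions, $c_3(x)=\|x\|^2-1$, and $F\equiv(-1,-1)$. Then $X^*=\{0\}$. Whenever $i_k=1$, the second coordinate increases by $\alpha_k$, so $\{x_k\}$ does not converge.

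Suppose that $\sum\alpha_k^2<\infty$. In $\mathbb R^2=\mathbb C$, take $m=1$, $c_1(x)=|x|^2-1$, and $F(x)=-\mathrm ix$. Again $X^*=\{0\}$. While the projections are inactive, $|x_{k+1}|^2=(1-\alpha_k^2+\alpha_k^4)|x_k|^2$. The product of these factors converges to a positive number. For small $x_1\ne0$, the projections are therefore never active, and $|x_k|$ has a positive limit. □

## 4. Two Examples

Identify $\mathbb R^5$ with $\mathbb C\times\mathbb R^3$, and write $x=(\zeta,w)$ with $\zeta=re^{\mathrm i\varphi}$. Let
$$c_j(x)=w^{(j)}\quad(j=1,2,3),\qquad c_4(x)=\|x\|^2-4.$$
These constraints satisfy Assumption 2.1 (2). Both examples are noiseless, that is, $f(\cdot,\xi)=F$, so the sample sizes play no role.

**Example 1.** We use the selective rule (1.3), with ties broken arbitrarily, and
$$F_0(x)=\big(-\mathrm i\zeta+w^{(1)},\ -q(x)\big),\qquad q(x)=(2+\operatorname{Re}\zeta,\ 1,\ 1).$$
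The linear part of $F_0$ is skew-symmetric, so $F_0$ is monotone. The origin is a solution. Any solution satisfies $0\le\langle F_0(x),-x\rangle=2w^{(1)}+w^{(2)}+w^{(3)}$, so $w=0$. Then $\zeta$ solves the variational inequality for $-\mathrm i\zeta$ on a disc centered at zero, so $\zeta=0$. Thus $X^*=\{0\}$. In this example we put $\rho\equiv1$, $\rho_0\equiv1$, and $r_*=8/(7\pi)$.

**Example 2.** We use the cyclic rule (1.4) and $F=\rho F_0$, where
$$\rho(x)=1-\frac{\operatorname{Re}\zeta}{4\max\{\|x\|,1/10\}}\in\Big[\frac34,\frac54\Big].$$
Since $\rho>0$, the solution set is again $\{0\}$, and $F$ is pseudomonotone on $\mathbb R^5$: $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. The local Lipschitz constant of $\rho$ is $O(1/(1+\|x\|))$, so $F$ is globally Lipschitz. Here we put $\rho_0(\varphi)=1-\frac14\cos\varphi$ and $r_*=3/10$.

The mechanism in Example 1 is as follows. When $q^{(1)}$ rises through $2$, the first constraint is selected every second step instead of every third. Its mean violation then drops from about $2\alpha_k$ to about $\alpha_k$. Since $w^{(1)}$ acts as a force on $\zeta$, this drop feeds the rotation of $\zeta$ at order $\alpha_k^2$, the same order at which the extragradient step damps it.

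Let $\bar\alpha>0$ be a sufficiently small absolute constant, and assume that
$$\bar\alpha\ge\alpha_1\ge\alpha_2\ge\dots>0,\qquad\tfrac14\le r_1\le\tfrac12,\qquad w_1\in[0,\bar\alpha]^3.\tag{4.1}$$
Set $\alpha_k=\bar\alpha$ for $k\le0$, and put $\gamma_k=\alpha_{k-4}$. Let $K^*\le\infty$ be the first $k$ with $r_k\notin[1/8,3/4]$. All constants implied by $O(\cdot)$ in this section are absolute.

**Lemma 4.1.** *For $k<K^*$ and $j=1,2,3$, we have $0\le w_k^{(j)}\le13\gamma_k$ and*
$$w_{k+1}^{(j)}=\begin{cases}0,&j=i_k,\\ w_k^{(j)}+\alpha_k\rho(y_{k+1})q^{(j)}(y_{k+1}),&j\ne i_k.\end{cases}\tag{4.2}$$
*In Example 1, successive selections of the index $1$ before $K^*$ are $d\in\{2,3\}$ steps apart. If the earlier one occurs at $k\ge2$, then*
$$d=2\ \Rightarrow\ q^{(1)}(y_{k+2})\ge1+\frac{\alpha_k}{\alpha_{k+1}},\qquad d=3\ \Rightarrow\ q^{(1)}(y_{k+2})\le1+\frac{\alpha_k}{\alpha_{k+1}}.\tag{4.3}$$

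*Proof.* We argue by induction. Suppose that the bound on $w_k$ holds. For small $\bar\alpha$, all points in step $k$, before and after projection, have norm below $1$. Thus $1<q^{(1)}<3$ at these points. If $i_k=4$, both projections are inactive by (3.1). If $i_k\le3$, they reset the positive coordinate $w^{(i_k)}$ to zero. This proves (4.2), and each increment in (4.2) lies in $(0,4\alpha_k]$.

In Example 1, the index $4$ is not selected, since $c_4(x_k)<0\le w_k^{(1)}$. Formula (4.2) has three further consequences.

* No index is selected twice in a row, since its coordinate is then zero and the other two are positive.
* The selections of $2$ and $3$ alternate. These coordinates receive equal increments, so the one reset more recently is strictly smaller.
* If $i_{k-2},i_{k-1}\in\{2,3\}$, then $i_k=1$, because $w_k^{(1)}\ge\alpha_{k-2}+\alpha_{k-1}>\alpha_{k-1}=\max\{w_k^{(2)},w_k^{(3)}\}$.

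Hence $d\in\{2,3\}$, and any four consecutive steps select each of $1,2,3$. The latter also holds in Example 2. Each coordinate is therefore a sum of at most three recent increments, plus its initial value if it has not yet been reset. This gives the bound on $w_{k+1}$ and completes the induction.

Finally, let $i_k=1$ with $k\ge2$ in Example 1. At time $k+2$, the coordinates with indices $1$, $i_{k-1}$, and $i_{k+1}$ equal $\alpha_{k+1}q^{(1)}(y_{k+2})$, $\alpha_k+\alpha_{k+1}$, and $0$, respectively. Comparing the first two gives (4.3). □

Put $\bar h(r)=\frac74r(r_*-r)$ in Example 1 and $\bar h(r)=\frac52r(r_*-r)$ in Example 2.

**Lemma 4.2.** *For finite $1\le K\le K'\le K^*$,*
$$r_{K'}^2-r_K^2=\sum_{l=K}^{K'-1}\alpha_l^2\big(\rho_0(\varphi_l)\bar h(r_l)+O(\gamma_K)\big)+O(\gamma_K).\tag{4.4}$$

*Proof.* *One step.* Let $k<K^*$, $\beta=\alpha_k\rho(x_k)$, and $\beta'=\alpha_k\rho(y_{k+1})$. Both $\beta$ and $\beta'$ equal $\alpha_k\rho_0(\varphi_k)+O(\alpha_k\gamma_k)$. The $\zeta$-part of $y_{k+1}$ is $\zeta_k+\beta(\mathrm i\zeta_k-w_k^{(1)})$, and its $w^{(1)}$-part is $w_{k+1}^{(1)}+O(\alpha_k\gamma_k)$. Hence
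$$\zeta_{k+1}=(1+\mathrm i\beta'-\beta\beta')\zeta_k-\beta w_{k+1}^{(1)}+O(\alpha_k\gamma_k^2).$$
It follows that
$$r_{k+1}^2-r_k^2=-\beta^2r_k^2-2\beta w_{k+1}^{(1)}\operatorname{Re}\zeta_k+O(\gamma_k^3),\tag{4.5}$$
$$r_{k+1}=r_k+O(\alpha_k\gamma_k),\qquad\varphi_{k+1}=\varphi_k+\alpha_k\rho_0(\varphi_k)+O(\alpha_k\gamma_k).\tag{4.6}$$

*One block.* Let $k\ge2$ and $k+d<K^*$ be successive selections of the index $1$; thus $d=4$ in Example 2. Put $e_k=\gamma_k^3+\gamma_k(\alpha_k-\alpha_{k+3})$. By (4.2),
$$w_{k+1+j}^{(1)}=j\alpha_k\rho_0(\varphi_k)(2+\operatorname{Re}\zeta_k)+O(e_k/\gamma_k),\qquad0\le j<d.$$
Summing (4.5) over the block gives
$$r_{k+d}^2-r_k^2=-d\alpha_k^2\rho_0(\varphi_k)^2\big(r_k^2+(d-1)(2+\operatorname{Re}\zeta_k)\operatorname{Re}\zeta_k\big)+O(e_k).\tag{4.7}$$
In Example 1, let $\chi(\zeta)=1$ if $\operatorname{Re}\zeta>0$ and $\chi(\zeta)=2$ otherwise. In Example 2, let $\chi\equiv3$. Define
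$$h(r,\varphi)=-\rho_0(\varphi)^2\big(r^2+\chi(\zeta)(2+\operatorname{Re}\zeta)\operatorname{Re}\zeta\big).$$
This function is Lipschitz for $0\le r\le1$, because $\chi$ jumps only where $\operatorname{Re}\zeta=0$.

If $d-1\ne\chi(\zeta_k)$, which can happen only in Example 1, then (4.3) gives
$$|\operatorname{Re}\zeta_k|\le\min\Big\{1,\frac{\alpha_k}{\alpha_{k+1}}-1\Big\}+O(\gamma_k)\le\frac{2(\alpha_k-\alpha_{k+1})}{\alpha_k}+O(\gamma_k).$$
In that case $\alpha_k^2|\operatorname{Re}\zeta_k|=O(e_k)$. In all cases, the right side of (4.7) therefore equals $\sum_{l=k}^{k+d-1}\alpha_l^2h(r_l,\varphi_l)+O(e_k)$.

All but a bounded number of the steps $K,\dots,K'-1$ form such blocks. The remaining steps contribute $O(\gamma_K^2)$. By monotonicity of $\{\alpha_k\}$ and telescoping, the sum of the $e_k$ is $O(\gamma_K^2+\gamma_K\sum_{l=K}^{K'-1}\alpha_l^2)$. Thus
$$r_{K'}^2-r_K^2=\sum_{l=K}^{K'-1}\alpha_l^2\big(h(r_l,\varphi_l)+O(\gamma_K)\big)+O(\gamma_K^2).\tag{4.8}$$

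*Averaging over the angle.* In Example 1, the mean of $h/\rho_0$ over $\varphi$ is
$$-r^2-\Big(\frac{2r}\pi+\frac{r^2}4\Big)-2\Big(-\frac{2r}\pi+\frac{r^2}4\Big)=\frac{2r}\pi-\frac74r^2=\bar h(r).$$
In Example 2, the means of $\rho_0$, $\rho_0\cos\varphi$, and $\rho_0\cos^2\varphi$ are $1$, $-1/8$, and $1/2$. So the mean of $h/\rho_0$ is $\frac34r-\frac52r^2=\bar h(r)$. In both cases,
$$\psi(r,\varphi)=\int_0^\varphi\Big(\frac{h(r,\phi)}{\rho_0(\phi)}-\bar h(r)\Big)d\phi$$
is $2\pi$-periodic in $\varphi$, and both $\psi$ and $\partial_\varphi\psi$ are Lipschitz. By (4.6),
$$\psi(r_{l+1},\varphi_{l+1})-\psi(r_l,\varphi_l)=\alpha_l\big(h(r_l,\varphi_l)-\rho_0(\varphi_l)\bar h(r_l)\big)+O(\alpha_l\gamma_l).$$
Multiply by $\alpha_l$ and sum from $K$ to $K'-1$. Since $\psi$ is bounded and $\{\alpha_l\}$ is nonincreasing, summation by parts shows that the left side is $O(\alpha_K)$. Substitution in (4.8) proves (4.4). □

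**Theorem 4.1.** *There is $\bar\alpha>0$ such that, in both examples, (4.1) implies*
$$\operatorname{dist}(x_k,X^*)\ge\tfrac18,\quad\forall k\ge1.$$
*If (1.5) also holds, then $\operatorname{dist}(x_k,X^*)$ tends to $8/(7\pi)$ in Example 1 and to $3/10$ in Example 2.*

*Proof.* Since $1/4<r_*<1/2$, there is $b>0$ with $\rho_0\bar h\ge b$ for $r\in[1/8,1/4]$ and $\rho_0\bar h\le-b$ for $r\in[1/2,3/4]$.

Suppose that $K^*<\infty$ and $r_{K^*}<1/8$. Let $K$ be the least index such that $r_l<1/4$ for $K\le l\le K^*$. By (4.1) and (4.6), $r_K\ge1/4-O(\bar\alpha)$. For small $\bar\alpha$, the summands in (4.4) with $K'=K^*$ are positive. Hence $r_{K^*}^2\ge1/16-O(\bar\alpha)$, a contradiction. The case $r_{K^*}>3/4$ is excluded in the same way. Thus $K^*=\infty$, which proves the first assertion.

Assume (1.5), and fix a small $\epsilon>0$. For large $K$, the summands in (4.4) are at least $b_\epsilon\alpha_l^2$ when $r_l\le r_*-\epsilon$, and at most $-b_\epsilon\alpha_l^2$ when $r_l\ge r_*+\epsilon$, for some $b_\epsilon>0$. Since $\sum\alpha_l^2=\infty$ and $r_{l+1}-r_l\to0$, the sequence $\{r_l\}$ visits $(r_*-\epsilon,r_*+\epsilon)$ infinitely often. By (4.4) and (4.6), an excursion that begins at a large time $K$ stays within $O(\gamma_K)$ of this interval. Hence $r_k\to r_*$. Finally, $w_k\to0$ by Lemma 4.1. □

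**Corollary 4.1.** *For every positive nonincreasing sequence $\{\alpha_k\}$, there is a noiseless affine problem satisfying Assumptions 2.1 and 2.2 on which (1.2) with the selective rule has $\inf_k\operatorname{dist}(x_k,X^*)\ge1/8$, for an open set of initial points. The same holds for the cyclic rule on a noiseless pseudomonotone problem satisfying Assumption 2.1.*

*Proof.* The iteration depends only on the products $\alpha_kF$. Multiply the mapping in the corresponding example by $\bar\alpha/\alpha_1$ and apply Theorem 4.1. □

**Remark 4.1.** Theorem 4.1 covers every sequence satisfying (4.1), including sequences generated adaptively. It therefore applies to [17, Algorithm 1] with $F=(\bar\alpha/\alpha_0)F_0$, where $\alpha_0$ is the initial step size of that algorithm. This problem satisfies the assumptions of [17], and the stopping test $y_{k+1}=x_k$ is never met. The gap in the proof of [17, Theorem 3.1] lies between (3.11) and (3.12) there. Pseudomonotonicity gives $\langle F(y_{k+1}),x^*-y_{k+1}\rangle\le0$ when $y_{k+1}\in X$, but $y_{k+1}$ is only known to lie in $T_k$.

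**Remark 4.2.** In Example 1, the four constraints may be merged into the single nonsmooth constraint $\max_ic_i\le0$, with subgradients in place of gradients. So the smoothness assumption in Theorem 3.1 cannot simply be dropped. This also shows that, for a nonsmooth constraint, no nonincreasing step size sequence makes the method of [13] converge on all monotone problems.

## 5. Conclusion

We compared two ways of choosing the constraint in an extragradient method with one half-space per iteration. Consider monotone Lipschitz problems over bounded sets with smooth convex constraints and a Slater point. Among nonincreasing step sizes, and with suitably growing samples, the cyclic rule approaches the solution set on every such problem exactly when $\alpha_k\to0$ and $\sum\alpha_k^2=\infty$. The selective rule has no such step sizes. For this class, the search over all constraints discussed in [17] can be omitted, and omitting it restores the convergence guarantee.

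Our proof gives no rate, and it does not show that the iterates have a single limit when the solution is not unique. We also do not know whether step sizes that oscillate can make the selective rule converge on the whole class.
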